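# The generalized independence test under dependence: limit law, power and universal consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph-based tests of independence have a detailed permutation theory, but much less is known about them under dependence. The usual arguments require the graphs to be stable when an observation is replaced. We show that the worst-case replacement rate of the robust graphs in the generalized independence test has the largest possible order, which settles a problem of Liu, Zhou and Chen. We then develop a power theory that needs no stability. For arbitrary data-dependent weighted graphs, and alternatives whose density ratio is bounded above and below, we obtain dimension-free moment bounds and, under a degree condition, a joint central limit theorem. These yield a noncentral $\chi^2_4$ power formula that holds far beyond contiguous alternatives. For Euclidean data with marginal densities, we prove that the test is consistent against every alternative, singular ones included, if and only if the number of neighbors diverges. In high-dimensional scale mixtures, its four components estimate the four corners of a copula density.

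## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent draws from $P_{XY}$, with marginals $P_X$ and $P_Y$. We consider
$$H_0:P_{XY}=P_XP_Y\quad\text{versus}\quad H_1:P_{XY}\ne P_XP_Y.$$
Many tests use the coefficient $\Gamma=\sum_{i\ne j}A_{ij}B_{ij}$ of Daniels (1944), where $\mathbf A$ is computed from the $X$ sample and $\mathbf B$ from the $Y$ sample. Friedman & Rafsky (1983) took these matrices from similarity graphs. The generalized independence test (GIT) of Liu et al. (2024) combines four such coefficients, built from the robust graphs of Zhu & Chen (2023).

The permutation distribution of $\Gamma$ has been studied extensively (Pham et al., 1989; Fang & Röllin, 2015; Féray, 2018; Liu, Shao & Xu, 2026). Its distribution under dependence is harder to study, since each $A_{ij}$ depends on the whole sample. Existing non-null results treat other graph statistics: two-sample edge counts (Henze & Penrose, 1999; Bhattacharya, 2020; Kanekar, 2025; Chen, 2026) and coefficients that use a graph on one variable only (Deb et al., 2020; Lin & Han, 2022). They rely on local geometry or bounded degrees to control the effect of each observation on the graph.

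Liu et al. (2024) follow a similar route. Their consistency theorem for GIT assumes a replacement-stability rate, whose order they leave open. To our knowledge, no limit law under dependence is available for GIT, and it has not been shown to detect all alternatives in any dimension.

We condition instead on the two unordered samples. This fixes both graphs, however they were built, and leaves only the pairing random. The pairing is a weighted permutation, and our main tool is an estimate of its correlations of every order.

The same conditioning appears in Harchaoui et al. (2020), who study the conditional mean of a single-indexed sum. McCullagh (2014) and Mukherjee (2016) give leading-order approximations for permanents and weighted permutations. Our recursion is of the correlation-decay type used by Gamarnik & Katz (2010). Our passage from products of moments to cumulants follows the approach of Féray (2018), whose permutations are uniform.

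We make four contributions. First, we obtain the moments, the joint normal limit and the power function under dependence, for general matrices and in any dimension. Second, we determine the replacement-stability rate, and find that the hypothesis of the existing consistency theorem cannot hold. Third, we prove universal consistency of GIT by other means, under a necessary and sufficient condition on the number of neighbors. Finally, we identify in two models what the dissimilarity graphs contribute.

Section 2 describes the test, Section 3 states the theory, and Section 4 gives the two applications. Section 5 concludes. All proofs are in the Supplementary Material below.

## 2. Generalized independence test

For $Z\in\{X,Y\}$, let $\mathbf S^Z$ and $\mathbf D^Z$ be symmetric matrices with zero diagonal. They are computed from the $Z$ sample, possibly with auxiliary randomness that is independent for the two samples. We assume that relabeling the observations relabels the matrices, in distribution. Let $(\mathbf A^{(s)},\mathbf B^{(s)})$, $s=1,\ldots,4$, be
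$$(\mathbf D^X,\mathbf D^Y),\quad(\mathbf D^X,\mathbf S^Y),\quad(\mathbf S^X,\mathbf D^Y),\quad(\mathbf S^X,\mathbf S^Y).$$
Put $T_s=\sum_{i\ne j}A^{(s)}_{ij}B^{(s)}_{ij}$ and $\mathbf T=(T_1,\ldots,T_4)^\top$. Let $\boldsymbol\mu$ and $\boldsymbol\Sigma$ be the permutation mean and covariance of $\mathbf T$. The test rejects for large values of
$$T=(\mathbf T-\boldsymbol\mu)^\top\boldsymbol\Sigma^{-1}(\mathbf T-\boldsymbol\mu).$$

**Example 1** (General constructions). The matrices may come from spanning trees, approximate neighbor searches, or embeddings trained on each sample separately. If $X$ and $Y$ are noisy functions of a latent pair, with independent noises, we may regard the latent pair as the data and the noise as auxiliary randomness.

**Example 2** (Ranks based on robust graphs). Suppose that distances within each sample are almost surely distinct. Let $R_i(j)$ be the rank of observation $j$ by increasing distance from observation $i$. The robust $k$-nearest neighbor graph is a directed graph with all out-degrees equal to $k$ that minimizes
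$$\sum_{i\to j}R_i(j)+\lambda\sum_jd_j^2,\tag{1}$$
where $d_j$ is the in-degree. Penalizing total degrees changes (1) by a constant. Any label-invariant choice among minimizers is allowed.

The edges leaving each vertex receive weights $k,\ldots,1$ in order of rank. Averaging the weight matrix with its transpose gives $\mathbf S^Z$. Ranking by decreasing distance gives the robust farthest point graph and $\mathbf D^Z$. Here $\mu_s\sim k^2(k+1)^2/4$. We take $\lambda>0$ fixed and $k=o(n)$, which includes the default $\lambda=0.3$, $k=\lfloor n^{1/2}\rfloor$.

## 3. Theoretical properties

### 3.1. Moment properties

In Sections 3.1 and 3.2 the matrices are general, and the spaces and distributions may change with $n$. Assume that the density ratio $r=dP_{XY}/d(P_XP_Y)$ exists. Let $\delta_n=\max_{i,a}|\log r(X_i,Y_a)|$, and let $\epsilon_n$ be the largest deviation from one of a row or column average of $[r(X_i,Y_a)]$. For bounded $r$, Hoeffding's inequality gives
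$$\epsilon_n=O_P\{\|r-1\|_\infty(\log n/n)^{1/2}\}.\tag{2}$$

For a matrix $\mathbf C$, write $C_{i\star}=\sum_j|C_{ij}|$ and
$$C_{0+}=\max_{i,j}|C_{ij}|,\quad C_{1+}=\max_iC_{i\star},\quad C_{2+}=\sum_{i,j}C_{ij}^2,\quad C_{3+}=\sum_iC_{i\star}^2.$$
Omitting the superscript $(s)$, define
$$\Lambda_s=A_{0+}B_{0+}+\frac{A_{1+}B_{1+}}n,\quad V_s=\frac{A_{2+}B_{2+}}{n^2}+\frac{A_{3+}B_{3+}}{n^3},\quad\bar\mu_s=\frac1{n^2}\sum_{i,a}A_{i\star}B_{a\star},$$
$$\Theta_s=\frac1{n(n-1)}\sum_{i\ne j}\sum_{a\ne b}A_{ij}B_{ab}\,r(X_i,Y_a)\,r(X_j,Y_b).$$

Relabel the $Y$ sample and its matrices by a uniform random permutation. Let $\mathcal G$ be generated by the result, together with the $X$ sample and its matrices. All the quantities just defined are $\mathcal G$-measurable, as are $\boldsymbol\mu$ and $\boldsymbol\Sigma$. Put $\boldsymbol\Omega=\operatorname{Cov}(\mathbf T\mid\mathcal G)$, and write $\kappa_m$ for the $m$th cumulant.

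**Theorem 1.** *For each $m\ge2$ there is a constant $C$, depending only on $m$, such that the following hold on $\{\delta_n<\infty\}$ with $K=Ce^{C\delta_n}$:*
$$|\mathbb E(T_s\mid\mathcal G)-\Theta_s|\le K(\epsilon_n+n^{-1})\bar\mu_s,$$
$$\Omega_{ss}\le KV_s,\qquad|\Omega_{ss'}-\Sigma_{ss'}|\le K\delta_n(V_sV_{s'})^{1/2},$$
$$\Big|\kappa_m\Big(\sum_sc_sT_s\,\Big|\,\mathcal G\Big)\Big|\le Kn\Big(\sum_s|c_s|\Lambda_s\Big)^m\qquad(c\in\mathbb R^4).$$

The proof is in Supplements S1 and S2. Taking $r\equiv1$ shows that $\Sigma_{ss}\le CV_s$ for all matrices.

### 3.2. Asymptotic properties

**Condition 1.** For some $\beta>0$, with probability tending to one, $0<\Lambda_s\le n^{-\beta}\Sigma_{ss}^{1/2}$ for all $s$.

This condition involves the matrices only. It is the bound on entries and row sums in Conditions 2–4 of Liu et al. (2024), strengthened by an arbitrarily small power of $n$. We need no counterpart of their cross-component conditions.

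**Theorem 2.** *Assume Condition 1 and $\delta_n=o_P(\log n)$. Let $\tau_s^2=\max(\Sigma_{ss},\Omega_{ss})$. Consider the conditional law, given $\mathcal G$, of the vector with components $\{T_s-\mathbb E(T_s\mid\mathcal G)\}/\tau_s$. Its Prokhorov distance from the centered normal law with the same covariance tends to zero in probability.*

In particular, the theorem covers fixed alternatives with bounded $\log r$.

**Theorem 3.** *Assume Condition 1, and that the smallest eigenvalue of the correlation matrix of $\boldsymbol\Sigma$ exceeds a positive constant with probability tending to one. Suppose that*
$$(\delta_n+n\epsilon_n^2)V_s/\Sigma_{ss}\to0\quad\text{in probability},\qquad s=1,\ldots,4.\tag{3}$$
*Put $\Delta_n=(\boldsymbol\Theta-\boldsymbol\mu)^\top\boldsymbol\Sigma^{-1}(\boldsymbol\Theta-\boldsymbol\mu)$. Then, in probability,*
$$\sup_t\big|\mathbb P(T>t\mid\mathcal G)-\mathbb P\{\chi_4^2(\Delta_n)>t\mid\mathcal G\}\big|\to0,$$
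*where $\chi^2_4(\Delta)$ is noncentral chi-squared with noncentrality $\Delta$.*

Both proofs are in Supplement S2.

**Remark 1.** The case $r\equiv1$ gives the $\chi_4^2$ null limit. When $V_s\asymp\Sigma_{ss}$, as in the regimes tabulated by Liu et al. (2024), (2) shows that (3) holds whenever $\|r-1\|_\infty=o\{(\log n)^{-1/2}\}$. For $r=1+t_nh$ with $h$ fixed, contiguity would require $t_n=O(n^{-1/2})$.

### 3.3. Power consistency

From now on we use the matrices of Example 2.

**Proposition 1.** *There are constants $c,C>0$ depending only on $\lambda$ such that the following hold for all large $n$ and all samples.*

(i) *All in-degrees, and the ranks $R_i(j)$ of all edges, are at most $L=\lceil C(nk)^{1/2}\rceil$.*

(ii) *Every $d_j$ lies between the smallest and largest in-degrees of the unpenalized graph, in which $i\to j$ if and only if $R_i(j)\le k$.*

(iii) *$V_s\le Ck^7$ and $\boldsymbol\Sigma\succeq ck^6\mathbf I$. In the setting of Theorem 1, also $\boldsymbol\Omega\succeq ce^{-C\delta_n}k^6\mathbf I$.*

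The proof is in Supplement S3. The scale $(nk)^{1/2}$ already appears in Zhu & Chen (2023).

Theorem 7 of Liu et al. (2024) assumes that replacing one observation changes $\mathbf S^Z$ and $\mathbf D^Z$ by $O(\rho_n)$ in entrywise $\ell_1$ norm. The total weight gives the trivial rate $\rho_n=nk^2$. This cannot be improved.

**Theorem 4.** *There is $c>0$ such that, for all large $n$, two samples of real numbers differing in one observation satisfy*
$$\sum_{i\ne j}|D_{ij}-D'_{ij}|\ge cnk^2,$$
*whichever minimizers of (1) are chosen.*

The proof is in Supplement S4. The conclusion depends only on the ranks, so it holds on an open set of samples in every $\mathbb R^p$.

**Remark 2.** The theorem of Liu et al. also requires $n^{3/2}|\theta_s|/\{k\max(\rho_n,k^2)\}\to\infty$, where $\theta_s=\operatorname{Cov}(A^{(s)}_{12},B^{(s)}_{12})$. The entries lie in $[0,k]$ and have mean at most $k^2/(n-1)$, so $|\theta_s|\le k^3/(n-1)$. By Theorem 4 the ratio is $O(n^{-1/2})$. Their hypothesis therefore fails for every $k=o(n)$ when a Euclidean marginal has full support.

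Consistency nevertheless holds. If $\log r$ is bounded uniformly in $n$, then Theorem 1, Proposition 1 and (2) give, in any spaces and dimensions,
$$T_s/\mu_s=\Theta_s/\mu_s+O_P\{k^{-1/2}+(\log n/n)^{1/2}\}.\tag{4}$$
Moreover,
$$T\ge(T_s-\mu_s)^2/\Sigma_{ss}\ge ck(T_s/\mu_s-1)^2.\tag{5}$$
So $T\to\infty$ in probability whenever some $|\Theta_s/\mu_s-1|$ is of larger order than the error in (4).

For a fixed distribution, $r$ need not be bounded or even exist. Let $\phi^2=\int r^2\,dP_XdP_Y-1$ be Pearson's mean square contingency, with $\phi^2=\infty$ if $r$ does not exist. It vanishes only under independence.

**Theorem 5** (Universal consistency). *Fix $P_{XY}$, and assume one of the following:*

(a) *$P_X$ and $P_Y$ have Lebesgue densities on Euclidean spaces, and the joint distribution is arbitrary;*

(b) *the sample spaces are separable metric spaces, and $r$ exists and is lower semicontinuous.*

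*If $k\to\infty$, then $\mathbb P(T_4/\mu_4>t)\to1$ for every $t<1+\phi^2$. Consequently $T\to\infty$ in probability whenever $X$ and $Y$ are dependent.*

*If $k$ is bounded along a subsequence, then $T=O_P(1)$ along it for every alternative with bounded $\log r$.*

The proof is in Supplement S5. Thus, within either class, the power tends to one at every level and against every alternative if and only if $k\to\infty$. Part (a) includes, in each fixed dimension, the motivating example of Liu et al. (2024), where $Y$ is the coordinatewise logarithm of $|X|$.

## 4. Performance analysis

We first compute a limiting power function for the default test.

**Corollary 1.** *Let $P_X$ and $P_Y$ be uniform on unit spheres of fixed positive dimensions, and let $k=\lfloor n^{1/2}\rfloor$. Let $r=1+k^{-1/2}h$, where $h$ is continuous and integrates to zero in each variable. Then $T$ converges in distribution to $\chi_4^2(\Delta)$, where*
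$$\Delta=\frac9{32}\sum_{a,b\in\{-1,1\}}\Big\{\int h(x,y)h(ax,by)\,dP_XdP_Y\Big\}^2.$$

The detection scale is therefore $n^{-1/4}$. The term $a=b=1$ comes from $T_4$, and the other three come from the farthest point graphs.

The next result contrasts a fixed space with growing dimension.

**Corollary 2.** *Let $k\to\infty$. The following limits hold in probability.*

(a) *For a fixed distribution on separable metric spaces with $\log r$ bounded and continuous, $T_4/\mu_4\to1+\phi^2$.*

(b) *Let $(U,U')$ have a positive continuous copula density $r$ on $[0,1]^2$. Let $X=\sigma(U)\zeta$ and $Y=\sigma'(U')\zeta'$, where $\sigma,\sigma'$ are positive, continuous and strictly increasing on $[0,1]$. Let $\zeta,\zeta'$ be standard normal vectors of dimensions $p,q$, independent of each other and of $(U,U')$. If $\min(p,q)/\log n\to\infty$, then*
$$(2T_s/\mu_s-1)_{s=1}^4\to\big(r(1,1),\,r(1,0),\,r(0,1),\,r(0,0)\big).$$

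In (b), similarity alone measures one corner of the copula, and dissimilarity supplies the other three. By (5), GIT is consistent if any corner value differs from one. Both corollaries are proved in Supplement S6.

## 5. Conclusion and Discussion

Conditioning on the unordered samples separates the construction of the graphs from the dependence between the variables. This gives a limit law and a power formula for graphs to which stability arguments do not apply.

The results have limits. Theorems 2 and 3 require Condition 1 and a subpolynomial density ratio on the sample, so singular alternatives in growing dimension are not covered. Theorem 4 concerns the worst case, and typical samples may be more stable. Proposition 1 and Theorem 5 hold for any graph that cannot be improved by redirecting one edge, but we do not claim them for arbitrary heuristic solutions of (1).

## Supplementary Material

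### S1. Weighted random permutations

Let $W$ be an $n\times n$ matrix with entries in $[e^{-\delta},e^\delta]$. Let $\epsilon$ be the largest deviation from one of its row and column averages. Let $\pi$ have probability proportional to $\prod_iW_{i\pi(i)}$.

A *cell* is a pair $e=(i,a)$, and a *line* is a row or column. A *matching* is a set of cells, no two on a common line. Write $\xi_E$ for the indicator that $\pi(i)=a$ for all $(i,a)\in E$.

Throughout, $K$ denotes a quantity $Ce^{C\delta}$, where $C$ depends only on the order $m$ under consideration and may change between occurrences. The bounds below are trivial when $n$ is bounded in terms of $m$. For a set function $f$, put $\hat f(U)=\sum_{I\subseteq U}(-1)^{|U\setminus I|}f(I)$, so that $f(I)=\sum_{U\subseteq I}\hat f(U)$.

**Lemma 1.** *Let $u=\hat f$ for $f(E)=\log\mathbb E\xi_E$. For every matching $E$ with $|E|\le m$ and every cell $e$,*
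$$K^{-1}\le n^{|E|}\mathbb E\xi_E\le K,\qquad|e^{u(E)}-1|\le Kn^{1-|E|}\ \ (|E|\ge2),\qquad|n\mathbb E\xi_e-W_e|\le K(\epsilon+n^{-1}).$$

*Proof.* **Step 1: regular functions.** Call a function $f$ on the subsets of $[m]=\{1,\ldots,m\}$ *regular at scale $N$* if $|\hat f(U)|\le KN^{-|U|}$ for all $U$.

Identify subsets with the vertices of $[0,1/N]^m$. The multilinear interpolant of a regular function has derivatives bounded by $K$, and stays within the range of the vertex values. Conversely, a smooth function whose derivatives of orders $0,\ldots,m$ are bounded by $K$ restricts to a regular function. Hence averages and products of regular functions are regular. So are $e^f$ when $e^f\le K$, and $\log f$ when $f\ge1/K$.

**Step 2: ratios of permanents.** Let $M$ be any $N\times(N-1)$ matrix with entries in $[e^{-\delta},e^\delta]$. Take a matching $e_1,\ldots,e_m$ with columns $a_1,\ldots,a_m$, and two further rows $i,j$. Let $y_i(I)$ be the log permanent of $M$ after deleting row $i$ and the lines of the cells $e_s$, $s\in I$. Let $\omega_m(N)$ be the supremum of $|\hat y_i([m])-\hat y_j([m])|$ over all these choices.

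The two permanents differ in one row only, so $|y_i-y_j|\le2\delta$ and $\omega_m(N)\le2^{m+1}\delta$. We prove by induction on $m$ that
$$\omega_m(N)\le KN^{-m}.\tag{6}$$
The case $m=0$ is done, and we may assume $N\ge2m+4$.

Let $z_b(I)$ be the log permanent after deleting rows $i,j$, column $b$ and the lines of $e_s$, $s\in I$. Subtract from it the same quantity for a fixed column $b_0\notin\{a_1,\ldots,a_m\}$. For $b=a_s$ this is defined when $s\notin I$, and we extend it so that it does not depend on whether $s\in I$. Expanding along a row gives
$$y_i(I)-y_j(I)=\Phi_I\{z(I)\},\qquad\Phi_I(z)=\log\sum_bM_{jb}e^{z_b}-\log\sum_bM_{ib}e^{z_b},$$
where the sums run over $b\notin\{a_s:s\in I\}$.

The gradient of $\Phi_I$ is a difference of two probability vectors, each at least $e^{-4\delta}$ times the other. With $\operatorname{osc}=\max-\min$ over the undeleted columns, it follows that
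$$|\Phi_I(z)-\Phi_I(z')|\le(1-e^{-4\delta})\operatorname{osc}(z-z').\tag{7}$$

The $z_b$ are differences of the same kind as $y_i-y_j$, for the transpose of $M$ without rows $i,j$. That matrix has size $(N-1)\times(N-2)$. By induction, $|\hat z_b(U)|\le KN^{-|U|}$ for $|U|<m$. Also $\hat z_{a_s}([m])=0$, and $\hat z_b([m])$ has oscillation at most $\omega_m(N-1)$ over the other columns.

Obtain $z'_b$ from $z_b$ by subtracting $\hat z_b([m])$ from its value at $I=[m]$. Then every $z'_b$ is regular at scale $N$ and bounded by $C\delta$. After division by $N$, both sums in $\Phi_I\{z'(I)\}$ are regular, because column $a_s$ enters through the regular factor $N^{-1}1\{s\notin I\}$. Both are also at least $1/K$.

Thus $I\mapsto\Phi_I\{z'(I)\}$ is regular. It equals $y_i-y_j$ except at $I=[m]$, where (7) applies. Therefore
$$\omega_m(N)\le(1-e^{-4\delta})\,\omega_m(N-1)+KN^{-m}.$$
Iterate this down to size $2m+3$, using $(N-t)^{-m}\le(t+1)^mN^{-m}$ and $\sum_{t\ge0}(1-e^{-4\delta})^t(t+1)^m\le K$. This proves (6).

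**Step 3: conditional probabilities.** Let $\{e,e_1,\ldots,e_m\}$ be a matching with $e=(i,a)$, and let $M$ be $W$ without column $a$. Then
$$n\,\mathbb P(\xi_e=1\mid\xi_{e_s}=1,\ s\in I)=W_e\Big/\Big\{n^{-1}\sum_jW_{ja}e^{y_j(I)-y_i(I)}\Big\},\tag{8}$$
where the sum is over undeleted rows. The right side lies in $[1/K,K]$, and the first assertion follows by multiplying conditional probabilities.

By (6) and Step 1, the logarithm of (8) is regular at scale $n$. Its coefficient at $[m]$ is $u(\{e,e_1,\ldots,e_m\})$, which is therefore at most $Kn^{-m}$ in absolute value. It is also at most $C(1+\delta)$, so the second assertion follows.

For the last assertion take $I=\emptyset$. Let $o_t$ be the largest $|y_i-y_j|$ over submatrices of $W$ or $W^\top$ of size $(n-t)\times(n-t-1)$. For such a submatrix, $\Phi_\emptyset(0)$ is a log ratio of row sums, so $|\Phi_\emptyset(0)|\le K\{\epsilon+(t+1)/n\}$. By (7),
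$$o_t\le(1-e^{-4\delta})o_{t+1}+K\{\epsilon+(t+1)/n\},$$
where the first term is absent at $t=n-2$. Hence $o_0\le K(\epsilon+n^{-1})$, and (8) finishes the proof. ∎

**Lemma 2.** *Let $E_1,\ldots,E_m$ be matchings of size one or two, containing $h$ distinct cells in total. Join two of them if they use a common line, and let $v$ be the number of resulting connected classes. Then their joint cumulant satisfies*
$$|\kappa(\xi_{E_1},\ldots,\xi_{E_m})|\le Kn^{1-h-v}.$$

*Proof.* For $J\subseteq[m]$, put $M(J)=\mathbb E\prod_{t\in J}\xi_{E_t}$, and put $w_U=e^{u(U)}-1$. By the definition of $u$,
$$M(J)=\prod_{\text{classes }c}M(J\cap c)\prod_U(1+w_U).$$
Here $U$ runs over the matchings in $\bigcup_{t\in J}E_t$ that contain cells of at least two classes. If that union is not a matching, both sides vanish.

Substitute this into the formula for the cumulant as a sum over partitions of $[m]$, and treat these $w_U$ as indeterminates. We obtain a polynomial with a bounded number of monomials. Its coefficients are at most $Kn^{-h}$ by Lemma 1, since each cell occurs in some block of every partition.

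Split the classes into two nonempty groups, and set $w_U=0$ whenever $U$ meets both. Then $M$ factorizes across the groups, so the polynomial vanishes identically. Consequently, in every monomial with a nonzero coefficient, the sets $U$ connect all $v$ classes. They therefore satisfy $\sum(|U|-1)\ge v-1$, and Lemma 1 bounds the monomial by $Kn^{1-v}$. ∎

### S2. Proofs of Theorems 1–3

*Proof of Theorem 1.* Let $y_1,\ldots,y_n$ be the relabeled $Y$ sample, and let $\pi(i)$ be the new label of $Y_i$. With $W_{ia}=r(X_i,y_a)$, the joint density of the two samples and $\pi$ is proportional to $\prod_iW_{i\pi(i)}$.

Given the samples, the law of the relabeled matrices does not depend on $\pi$, by the assumption in Section 2. So, given $\mathcal G$, $\pi$ has the law studied in S1. In the new labels,
$$T_s=\sum_Ec_E\xi_E,\qquad c_{\{(i,a),(j,b)\}}=2A_{ij}B_{ab},$$
where $E$ runs over two-cell matchings. Lemma 1 gives $|n(n-1)\mathbb E\xi_{\{e,f\}}-W_eW_f|\le K(\epsilon_n+n^{-1})$, which proves the bound on the mean.

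For any $F=\sum_Ec_E\xi_E$, put $c_e^+=\sum_{E\ni e}|c_E|$ and
$$\Lambda_F=\max_E|c_E|+n^{-1}\max_ec_e^+,\qquad V_F=n^{-2}\sum_Ec_E^2+n^{-3}\sum_e(c_e^+)^2.$$
Both $\Lambda_F$ and $V_F^{1/2}$ are norms in the coefficients. For $F=T_s$, we have $\Lambda_F\le2\Lambda_s$ and $V_F\le4V_s$.

*Variance.* By Lemma 2,
$$\operatorname{Var}F\le K\sum_{E,E'}|c_Ec_{E'}|n^{1-h-v}.\tag{9}$$
There are four kinds of terms in the sum.

- Equal matchings contribute $n^{-2}\sum c_E^2$.
- Those sharing exactly one cell contribute at most $n^{-3}\sum(c_e^+)^2$.
- Those sharing a line but no cell contribute at most $n^{-4}\sum_{\text{lines }\ell}(\sum_{e\in\ell}c_e^+)^2$.
- The remaining ones contribute at most $n^{-5}(\sum c_e^+)^2$.

By the Cauchy–Schwarz inequality, the total is at most $CV_F$.

*Comparison with the null.* Replace $W$ by its entrywise power $W^t$, $0\le t\le1$. The derivative of the variance in $t$ is $\sum_e(\log W_e)\kappa(F,F,\xi_e)$. Consider adjoining a cell $e$ to a pair $E,E'$.

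- There are $O(1)$ cells with both lines already used, and these do not decrease $h+v$.
- There are $O(n)$ cells with one line used, and these increase $h+v$ by one.
- There are at most $n^2$ other cells, and these increase $h+v$ by two.

So the derivative is at most $\delta_n$ times a bound of the form (9). Integrating over $t$ and polarizing proves the covariance bound.

*Higher cumulants.* Expand $\kappa_m(F)$ by multilinearity. Every tuple $(E_1,\ldots,E_m)$ can be reordered so that each $E_t$ either shares a line with an earlier member or is the first member of its class. At the cost of a factor $m!$, we sum over such tuples only.

Let $h_t$ count the new cells of $E_t$, and let $v_t$ indicate that it shares no line with an earlier member. Then $n^{1-h-v}=n\prod_tn^{-h_t-v_t}$. Fix the earlier members and sum $|c_{E_t}|$ over $E_t$. For $(h_t,v_t)=(0,0),(1,0),(2,0),(2,1)$, the sum is at most
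$$C\Lambda_F,\qquad Cn\Lambda_F,\qquad Cn^2\Lambda_F,\qquad Cn^3\Lambda_F,$$
respectively. Summing successively over $E_m,\ldots,E_1$ gives $|\kappa_m(F)|\le Kn\Lambda_F^m$. ∎

*Proof of Theorem 2.* We use Theorem 1 of Janson (1988). It states that if the first two cumulants of a sequence converge, and all cumulants beyond some fixed order tend to zero, then the sequence converges to the corresponding normal law, possibly degenerate.

Every subsequence has a further one along which, almost surely, $\delta_n/\log n\to0$ and the inequality in Condition 1 eventually holds. Fix such a realization. The normalized covariance matrices are bounded, so we may assume that they converge.

By Theorem 1, the $m$th cumulant of any fixed linear combination of the normalized statistics is $O(n^{1-m\beta+o(1)})$. This tends to zero for $m>1/\beta$. Janson's theorem and the Cramér–Wold device give the result. ∎

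*Proof of Theorem 3.* Since $\Sigma_{ss}\le CV_s$, (3) implies $\delta_n\to0$ in probability. The definitions give $\bar\mu_s^2\le nV_s\le2n^2\Lambda_s^2$. By Theorem 1,
$$\{\mathbb E(T_s\mid\mathcal G)-\Theta_s\}^2\le K(n\epsilon_n^2V_s+\Lambda_s^2)=o_P(\Sigma_{ss}),\qquad\Omega_{ss'}-\Sigma_{ss'}=o_P\{(\Sigma_{ss}\Sigma_{s's'})^{1/2}\}.$$
Theorem 2 and the eigenvalue assumption now show that $\boldsymbol\Sigma^{-1/2}(\mathbf T-\boldsymbol\Theta)$ converges conditionally to $N(0,\mathbf I)$, in probability.

Such convergence is uniform over convex sets (Ranga Rao, 1962). The event $\{T\le t\}$ says that this vector lies in a ball with a $\mathcal G$-measurable center of squared norm $\Delta_n$. ∎

### S3. Proof of Proposition 1

Redirecting one edge cannot decrease (1). Hence
$$i\to j,\quad i\not\to l,\quad l\ne i\qquad\Longrightarrow\qquad R_i(j)-R_i(l)\le2\lambda(d_l-d_j+1).\tag{10}$$

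(i) Put $t=\lceil(nk)^{1/2}\rceil$. At most $t$ vertices have in-degree at least $t$. Among the first $t+k+1$ vertices in the ranking of $i$, there is therefore an $l$ with $i\not\to l$ and $d_l<t$. By (10), $R_i(j)+2\lambda d_j\le t+k+1+2\lambda t$ for every edge $i\to j$.

(ii) Relative to the unpenalized graph, each vertex adds as many outgoing edges as it drops. If it adds $j$ and drops $l$, then (10) gives $d_l\ge d_j$.

Let $H$ be the set of vertices of maximal in-degree. A vertex that adds an edge into $H$ drops only edges into $H$. So $H$ receives no more edges than in the unpenalized graph, which proves the upper bound. The lower bound is symmetric.

(iii) We have $A_{2+}\le nk^3$ and $A_{3+}\le Cnk^3L$, and likewise for $\mathbf B$. This gives $V_s\le Ck^7$.

We next show that only $O(kL)$ pairs have $S_{ij}D_{ij}>0$. As $L=o(n)$, such a pair carries a near edge and a far edge in opposite directions. Let $t$ be a median length of these pairs. Let $H$ be the set of vertices with at most $L$ points farther than $t$. Let $H'$ be the set with at most $L$ other points within distance $t$.

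A pair of length at most $t$ has its far edge starting in $H$. A pair of length at least $t$ has its near edge starting in $H'$. Counting $H\times H'$ gives $|H||H'|\le L|H|+(L+1)|H'|$, so one set has at most $2L+1$ members. There are thus at most $2k(2L+1)$ such pairs.

Now let $F=\sum_sc_sT_s$, with $\pi$ as in S1. Split the rows into $\lfloor n/2\rfloor$ pairs, and condition on the unordered set of columns assigned to each pair. The orientations of the pairs are independent, and each has both probabilities at least $1/K$.

The statistic $F$ is a quadratic polynomial in these orientations. Its conditional variance is therefore at least $1/K$ times the sum of its squared mixed second differences. Average over all splittings, and apply Lemma 1 to four cells. This gives
$$\operatorname{Var}F\ge\frac1{Kn^6}\sum\Big\{\sum_sc_s\big(A_{ij}-A_{ij'}-A_{i'j}+A_{i'j'}\big)^{(s)}\big(B_{ab}-B_{ab'}-B_{a'b}+B_{a'b'}\big)^{(s)}\Big\}^2,$$
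where the outer sum is over distinct rows $i,i',j,j'$ and distinct columns $a,a',b,b'$.

Keep only the row quadruples in which exactly one of $S^X_{ij},D^X_{ij}$ is nonzero, and both matrices vanish at the other three positions. Restrict the columns in the same way. Then only one $s$ contributes to each term.

By (i), each eligible $(i,j)$ has at least $n^2/2$ completions. For either matrix, the squared entries at eligible positions sum to at least $nk^3/6-O(k^3L)$. Hence $\operatorname{Var}F\ge K^{-1}k^6\|c\|^2$. This proves the bound on $\boldsymbol\Omega$, and $W\equiv1$ gives the bound on $\boldsymbol\Sigma$. ∎

### S4. Proof of Theorem 4

Take $L$ from Proposition 1, with $C\ge1$. Put $h=\lfloor nk/(2L)\rfloor$ and $\eta=1/(2L)$.

Place $L$ *targets* at $10-j\eta$, $j=1,\ldots,L$. Place $n-L-1$ *sources* in two nearly equal groups $I_1$ and $I_2$, within $\eta/10$ of $-1$ and $1$ respectively. With $w=10-(h+1/2)\eta$, put the last observation at $-2-w$ in the first sample and at $2-w$ in the second. A small perturbation makes all distances distinct.

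In the farthest point ranking, target $j$ has the following ranks.

| | From $I_1$ | From $I_2$ |
|---|---|---|
| First sample | $j+1\{j>h\}$ | $j+1$ |
| Second sample | $j$ | $j+1\{j>h\}$ |

By Proposition 1(i), every edge from a source ends at a target or at the last observation, and no edge joins two targets. Let $J_1=\{1,\ldots,h\}$ and $J_2=\{h+1,\ldots,L\}$. Let $e_{uv}$ and $e'_{uv}$ count the edges from $I_u$ to $J_v$ in the two samples.

*The margins of both tables are at least $cnk$.* Each row total is $nk/2-o(nk)$. The set $J_1$ receives at most $hL\le nk/2$ edges, which settles the second column.

For the first column, let $d_j^*\in\{d_j-1,d_j\}$ count the edges from sources to target $j$. If $j<l$, then either every source pointing to $l$ also points to $j$, or (10) gives $d_j\ge d_l$. In both cases $d_j^*\ge d_l^*-1$. So $J_1$ receives at least $h[\{1-o(1)\}nk/L-1]\ge cnk$ edges from sources.

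*Each table has a negligible cell.* In the first sample, take an edge $i\to l$ from $I_1$ to $J_2$ and an edge $i'\to j$ from $I_2$ to $J_1$. Exchanging their heads preserves all degrees and lowers (1) by one. So one of $i\to j$ and $i'\to l$ must already be present.

Given the first edge, at most $kL$ second edges have $i\to j$, and symmetrically. Thus $e_{12}e_{21}\le kL(e_{12}+e_{21})$, and $\min(e_{12},e_{21})\le2kL=o(nk)$. The same argument in the second sample gives $\min(e'_{11},e'_{22})=o(nk)$.

The two negligible cells share a row or a column. Therefore the negligible cell of the second table contains at least $c'nk$ edges in the first table, for some $c'>0$. All but $o(nk)$ of these edges are absent from the second graph.

At most $c'nk/2$ of them have weight at most $c'k/2$, and at most $kL$ have their reverse in the second graph. Each remaining edge has $D_{ij}\ge c'k/4$ and $D'_{ij}=0$. ∎

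### S5. Proof of Theorem 5

If $k$ is bounded and $\log r$ is bounded, then Theorem 1 gives $\mathbb ET_s=O(1)$. Since $T_s\ge0$, $\mu_s=O(1)$ and $\boldsymbol\Sigma\succeq c\mathbf I$, we have $T=O_P(1)$.

Now let $k\to\infty$. By (5), it suffices to prove the lower bound on $T_4/\mu_4$.

**Case (a).** Let $f$ and $g$ be the marginal densities, on $\mathbb R^p$ and $\mathbb R^q$. Let $v_p$ be the volume of the unit ball in $\mathbb R^p$. Fix $\eta\in(0,1/2)$ and put
$$a_n(x,x')=\{1-\eta-nf(x)v_p\|x-x'\|^p/k\}_+.$$
Define $b_n(y,y')$ in the same way from $g$.

*Step 1: local structure of the graph.* We claim that for $P_X$-almost every $x$ there is an event $G_n(x)$, determined by $X_3,\ldots,X_n$ and of probability tending to one, on which
$$S^X_{12}\ge k\,a_n(x,X_2)\quad\text{whenever }X_1=x.\tag{11}$$

The unpenalized $k$-nearest neighbor graph has in-degrees at most $C_pk$ (Stone, 1977). By Proposition 1(ii) the robust graph does too. By (10), all its edges then have rank at most $Ck$.

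Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. Take $x$ as the origin and $\{k/(nf(x)v_p)\}^{1/p}$ as the unit of length. Fix $\gamma=\eta/(17\lambda+5)$ and a large radius $\rho$.

Let $G_n(x)$ be the event that, for all $t$, every ball of radius $t$ inside $B(0,\rho)$ contains $(t^p\pm\gamma/2)k$ of the points $X_3,\ldots,X_n$. Here $\pm$ indicates a bound on the error. Its probability tends to one by Chebyshev's inequality and a finite approximation of the family of balls.

On this event, for large $n$ and $X_j\in B(0,\rho/2)$,
$$R_i(j)/k=\|X_i-X_j\|^p\pm\gamma\quad\text{if }\|X_i-X_j\|\le\rho/4.$$
Otherwise $R_i(j)/k\ge(\rho/4)^p-\gamma$, as an internally tangent ball at $X_j$ shows. Hence, for $\gamma\le t\le2$, the number of $i$ with $R_i(j)\le tk$ is $(t\pm2\gamma)k$. Also, any pair of rank at most $Ck$ with an endpoint in $B(0,\rho/3)$ has length bounded independently of $\rho$.

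Consider vertices in $B(0,\rho/4)$.

- If $d_j>(1+4\gamma)k$, then some edge $i\to j$ has rank above $(1+\gamma)k$. So $i$ omits some $l$ of rank at most $k$, and (10) gives $d_l\ge d_j+\gamma k/(3\lambda)$.
- If $d_l<(1-4\gamma)k$, then some $i$ with $R_i(l)\le(1-\gamma)k$ omits $l$. So $i$ has an edge $i\to j$ of rank above $k$, and (10) gives $d_j\le d_l-\gamma k/(3\lambda)$.

Each step moves a bounded distance. Since degrees lie in $[0,C_pk]$, neither step can be repeated more than $3\lambda C_p/\gamma$ times. For $\rho$ large enough, it follows that $|d_j-k|\le4\gamma k$ throughout $B(0,\rho/8)$.

Now take $X_i\in B(0,1)$. By (10), $i$ points to every $l$ with $R_i(l)<(1-17\lambda\gamma)k$. Such an edge has weight at least $k-R_i(l)$. So the weight from $i$ to any $l$ is at least $k(1-\eta-\|X_i-X_l\|^p)_+$. Applying this to $(1,2)$ and $(2,1)$ proves (11). The same holds for $Y$.

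*Step 2: differentiation.* Let $\bar r$ be the density ratio on the absolutely continuous part of $P_{XY}$, and $\infty$ on its singular part. Then $\int\bar r\,dP_{XY}=1+\phi^2$. Fix $N>1$. For $z=(x,y)$, put
$$J_n(z)=(n/k)^2\,\mathbb E\{a_n(x,X)b_n(y,Y)\},\qquad\ell(z)=(1-\eta)^5\min\{\bar r(z),N\}/4.$$
We claim that $P_{XY}(J_n<\ell)\to0$.

For a bounded measurable function, almost every point is a Lebesgue point with respect to shrinking axis-parallel rectangles (Jessen et al., 1935). Apply this to truncations of the Lebesgue density of the absolutely continuous part. Since
$$\int a_n(x,x')\,dx'=\frac{k(1-\eta)^2}{2nf(x)},$$
we obtain $\liminf J_n\ge(1-\eta)^4\bar r/4>\ell$ almost everywhere on that part.

The singular part is also singular with respect to Lebesgue measure, because $f(X)g(Y)>0$ almost surely. Up to arbitrarily small mass, it is carried by a compact null set $Q$ on which $f$ and $g$ are bounded.

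Tile the space by products of two cubes, each of volume $ck/n$. Choose $c$ so small that $a_n,b_n\ge1/4$ between a point of $Q$ and any point of its tile. The tiles meeting $Q$ have total volume tending to zero, so there are $o(n^2/k^2)$ of them. Those with probability below $16N(k/n)^2$ therefore carry mass $o(1)$. At points of $Q$ in the other tiles, $J_n\ge N$. This proves the claim.

*Step 3: comparison with a U-statistic.* Let $w(z)=\ell(z)/J_n(z)$ if $J_n(z)\ge\ell(z)>0$ and $1/N\le f(x)\le N$. Let $w(z)=0$ otherwise. Put
$$U=\sum_{i\ne j}w(X_i,Y_i)\,a_n(X_i,X_j)\,b_n(Y_i,Y_j).$$
By Step 2, $\mathbb EU/k^2\to\int\ell\,1\{1/N\le f\le N\}\,dP_{XY}$.

Each summand lies in $[0,1]$ and has mean $O(k^2/n^2)$. Its conditional mean given either pair is $O(k/n)$. Thus $\operatorname{Var}U=O(k^2+k^3)=o(k^4)$.

By Step 1, $T_4\ge k^2(U-U')$, where $U'$ collects the terms whose event fails for $X$ or for $Y$. For the term $(i,j)$, these events are determined by $(X_i,Y_i)$ and the $n-2$ observations other than $i,j$. Integrating first over $(X_j,Y_j)$ and using dominated convergence gives $\mathbb EU'=o(k^2)$.

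Since $\mu_4\sim k^4/4$,
$$T_4/\mu_4\ge(1-\eta)^5\int\min(\bar r,N)\,1\{1/N\le f\le N\}\,dP_{XY}-o_P(1).$$
Let $\eta\to0$ and $N\to\infty$.

**Case (b).** Define the *edge measure* of $\mathbf A$ to give $(X_i,X_j)$ mass proportional to $A_{ij}$. Near edges have rank at most $L=o(n)$. In a separable metric space, the distance from $X_1$ to its $L$th nearest neighbor tends to zero in probability. All vertices have the same outgoing weight. Hence
$$\text{the edge measure of }\mathbf S^X\text{ converges weakly, in probability, to the law of }(X,X).\tag{12}$$

By lower semicontinuity and separability, we can choose finitely many disjoint rectangles $Q_c\times Q'_c$ and constants $r_c>0$ with the following properties. The sides have null boundaries and positive probabilities $p_c,q_c$. On rectangle $c$ we have $r\ge r_c$. Finally, $\sum_cr_c^2p_cq_c$ exceeds any prescribed number below $1+\phi^2$.

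Assign a pair in rectangle $c$ to class $c$ with probability $r_c/r(X_i,Y_i)$. The class size satisfies $n_c/n\to r_cp_cq_c$. Given the assignments, the pairs in class $c$ are independent draws from a product measure. Shuffling their $Y$ labels therefore preserves the joint law of the matrices.

Let $A^c$ and $B^c$ be the sums of $S^X_{ij}$ and $S^Y_{ij}$ within class $c$. Apply the permutation variance bound of Theorem 1 to this class. Its contribution to $T_4$ is
$$\frac{A^cB^c}{n_c(n_c-1)}+O_P(k^{7/2}).$$

Given the $X$ sample and its matrices, the class indicators are independent with means $r_cq_c1\{X_i\in Q_c\}$. The conditional variance of $A^c$ is $O(A_{3+})=o(n^2k^4)$. By (12), $A^c/(nk^2/2)\to p_c(r_cq_c)^2$, and similarly $B^c/(nk^2/2)\to q_c(r_cp_c)^2$.

The contribution of class $c$ to $T_4/\mu_4$ thus converges to $r_c^2p_cq_c$. All other terms of $T_4$ are nonnegative, so summing over $c$ completes the proof. ∎

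### S6. Proofs of the corollaries

Let $\alpha_s$ and $\alpha'_s$ be the edge measures of $\mathbf A^{(s)}$ and $\mathbf B^{(s)}$. By definition,
$$\Theta_s/\mu_s=\int r(x,y)r(x',y')\,\alpha_s(dx,dx')\,\alpha'_s(dy,dy').\tag{13}$$

*Proof of Corollary 1.* Let $F_{ij}=F_{ji}$ be the probability of the cap centered at $X_i$ with $X_j$ on its boundary. For fixed $i$, these variables are independent and uniform. Put $t=(k\log n)^{1/2}$. By Bernstein's inequality, with probability tending to one,
$$\#\{j:nF_{ij}\le x\}=x+O(t)\qquad\text{for all }i\text{ and all }x\le3k.$$

The unpenalized in-degrees are then $k+O(t)$, and by Proposition 1(ii) so are the $d_j$. By (10), each vertex selects all ranks below $k-O(t)$ and none above $k+O(t)$. Hence
$$S_{ij}=(k-nF_{ij})_++O(t)1\{nF_{ij}\le2k\}.$$
The same holds for $D_{ij}$ with $1-F_{ij}$ in place of $F_{ij}$. The two matrices have disjoint supports, row sums $k^2/2+O(kt)$, and squared Frobenius norms asymptotic to $nk^3/3$.

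Center the off-diagonal entries. Let $A_2$ be the inner product of the centered $\mathbf A^{(s)}$ and $\mathbf A^{(s')}$, and let $A_3$ be the inner product of their row sums. Define $B_2,B_3$ likewise. Theorem 1 of Liu et al. (2024) rearranges to
$$\Sigma_{ss'}=\frac2{n(n-3)}\Big(A_2-\frac{2A_3}{n-2}\Big)\Big(B_2-\frac{2B_3}{n-2}\Big)+\frac{4A_3B_3}{(n-1)(n-2)^2}.$$
Here $A_3,B_3=O(nk^2t^2)$, so $k^{-6}\boldsymbol\Sigma\to(2/9)\mathbf I$. Also $\Lambda_s=O(k^2)$ and $V_s=O(k^6)$. Together with (2), this verifies the assumptions of Theorem 3.

Expand (13) with $r=1+k^{-1/2}h$. The marginals of the edge measures have masses $n^{-1}\{1+O(t/k)\}$. The row and column averages of $[h(X_i,Y_a)]$ are $O_P\{(\log n/n)^{1/2}\}$, uniformly. So the linear terms are
$$k^{-1/2}\,O_P\{(\log n/n)^{1/2}+t^2/k^2\}=o_P(k^{-1}).$$

The near and far edge measures converge to the laws of $(X,X)$ and $(X,-X)$, and similarly for $Y$. Thus $k(\Theta_s/\mu_s-1)$ converges to the corresponding integral in the corollary. The constant is $(1/4)^2/(2/9)=9/32$. ∎

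*Proof of Corollary 2.* Part (a) follows from (4), (12) and (13).

For (b), treat $(U,U')$ as the data, as in Example 1. Chi-squared tail bounds give
$$\|X_i-X_j\|^2/p=\sigma(U_i)^2+\sigma(U_j)^2+o_P(1),$$
uniformly over $i\ne j$. All edges have rank $o(n)$. Therefore $U_j\to0$ uniformly over the heads of near edges, and $U_j\to1$ uniformly over the heads of far edges.

Each symmetrized edge measure thus converges to the equal mixture of the laws of $(U,u_0)$ and $(u_0,U)$, where $u_0$ is $0$ for near edges and $1$ for far edges. The same holds on the $Y$ side, with endpoint $u_0'$. By (13),
$$\Theta_s/\mu_s\to\tfrac12r(u_0,u_0')\iint r+\tfrac12\int r(u,u_0')\,du\int r(u_0,u')\,du'=\tfrac12\{r(u_0,u_0')+1\}.$$
Now apply (4). ∎
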